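# The earliest onset of fixed-point clustering in random Boolean networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how early the fixed points of a random Boolean network can split into macroscopically separated clusters. The networks have $N$ variables, $\alpha N$ functions of $K$ inputs, random wiring and random negations, and $N\to\infty$ at fixed $K$. Correale *et al.* concluded that no mixture of function classes clusters before XOR, whose threshold is asymptotically $(\ln K)/K$. We show that, when all fixed points are taken into account, the optimum is $(1+o(1))/K$ as $K\to\infty$. First, we prove that no ensemble clusters below $1/K$. Second, we fix $\theta\in(0,1)$ and consider a random function whose truth-table entries equal one with probability $2^{-\theta K}$. For almost all such functions, as $K\to\infty$, clustering sets in at $\alpha K=\ln(1/\theta)/(1-\theta)$, and the complexity tends to $(1-\theta+\theta\ln\theta)\ln2$ at every fixed larger value of $\alpha K$. This onset is asymptotically the earliest possible for functions whose constant subcubes have dimension at most $\theta K$. The clusters we construct consist of atypical fixed points. They appear although the computational core is subextensive for typical external inputs.

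## I. Introduction

A gene-regulatory network can sustain many stationary patterns of expression. In Kauffman's Boolean description [3] these patterns are fixed points. One would like to know whether any two of them are linked by a sequence of small changes, or whether they fall into groups separated by changes in a finite fraction of all genes.

Correale, Leone, Pagnani, Weigt and Zecchina [1, 2] studied this question for random networks with external inputs. Using the cavity method, they found a density $\alpha_d$ of regulated variables below which all fixed points form one cluster. Above it there are exponentially many clusters at extensive distances. From the classification for $K\le3$ inputs and partial tests for $K=4$, they concluded that $\alpha_d$ is always minimised by the pure XOR class, for which $\alpha_d\sim(\ln K)/K$ ([1], Sec. V B, item (i)). They also identified an extensive computational core as a necessary condition for clustering.

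Clustering in random constraint satisfaction has since been put on a rigorous footing. For linear equations, the leaf-removal picture of [4] was proved in [5]. For broad families of non-linear constraints, clustering and freezing of *typical* solutions were proved in [6], with thresholds that again contain the factor $(\ln K)/K$. Cavity calculations predict that atypical clusters can appear earlier than typical ones [7, 8]. For Boolean networks without free external inputs, Marcus *et al.* [9] recently described the clusters of fixed points through moment calculations. To our knowledge, the earliest possible onset over all functions has not been determined.

Here we show that it lies a factor $\ln K$ below the XOR value. The examples are strongly biased functions, deep in the dynamically frozen phase. We also obtain their threshold and their number of clusters at large $K$.

Several tools come from earlier work. The separation of clusters uses the distance argument for Tanner and expander codes [10]. Existence of fixed points uses a second moment with balanced weights, following Achlioptas and Peres [11]. The pairwise independent weights are in the spirit of [12], and exceptional nodes are isolated by a closure process familiar from random satisfiability, see e.g. [13].

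Section II defines the model and states the results. Section III proves the lower bounds by leaf removal. Section IV introduces the biased functions, and Sec. V constructs and counts their clusters. Section VI concludes. The estimates on random wirings and random truth tables are proved in two appendices.

## II. The model

### A. Networks and clusters

There are $N$ Boolean variables and $M=\lfloor\alpha N\rfloor$ function nodes, which we call *gates*. Gate $a\in\{1,\dots,M\}$ regulates $x_a$, and the other variables are *external*. The inputs $i(a,1),\dots,i(a,K)$ are independent and uniform in $\{1,\dots,N\}$. Together they form the *wiring*. A *fixed point* is a solution of

$$
x_a=s_a\oplus f_a(y_a(x)),\qquad y_a(x)=\big(x_{i(a,j)}\oplus J_{a,j}\big)_{j\le K},\qquad a=1,\dots,M. \tag{1}
$$

The signs $s_a,J_{a,j}$ are independent fair bits. The functions $f_a$ are drawn independently from a distribution $\nu$, the *ensemble*. A point mass $\nu$ gives one class under negations and permutations (an NPN class), and a general $\nu$ gives the mixtures of classes considered in [1].

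Throughout, $K\ge2$ and $c=\alpha K$. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $K$. We write $o_K(1)$ for a quantity that vanishes when $K\to\infty$ afterwards.

Join two fixed points if their Hamming distance is at most $\delta N$. The connected components are the *$\delta$-clusters*, and $\mathcal N_\delta$ is their number. An ensemble is *unclustered* at $\alpha$ if, for every $\delta>0$, w.h.p. $\mathcal N_\delta\le1$. Let $\alpha_d(\nu)$ be the infimum of the densities at which this fails, or $1$ if there are none.

### B. Main results

**Theorem 1.** *Every ensemble has $\alpha_d(\nu)\ge1/K$, and*

$$
\lim_{K\to\infty}K\inf_\nu\alpha_d(\nu)=1 .
$$

*The same limit holds when the infimum is restricted to single NPN classes.*

This follows from two finer statements. For $0<\theta<1$ put

$$
c_*(\theta)=\frac{\ln(1/\theta)}{1-\theta},\qquad \Sigma(\theta)=(1-\theta+\theta\ln\theta)\ln2>0 . \tag{2}
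$$

A *subcube* of dimension $k$ is obtained from $\{0,1\}^K$ by fixing $K-k$ coordinates. If a function is constant on it, these $K-k$ inputs jointly canalise the function.

**Theorem 2.**

*(a) Every ensemble is unclustered at every $\alpha<1/K$.*

*(b) Fix $\theta\in(0,1)$ and $c_0<c_*(\theta)$, and let $K$ be sufficiently large. If no function of the ensemble is constant on a subcube of dimension at least $\theta K$, then the ensemble is unclustered at every $\alpha\le c_0/K$.*

In Sec. IV we define a set $\mathcal F_K(\theta)$ of functions. A truth table with independent entries, each equal to one with probability $2^{-\theta K}$, belongs to it with probability $1-o_K(1)$.

**Theorem 3.** *Fix $\theta\in(0,1)$, $c>0$ and $\varepsilon>0$, and let $K$ be sufficiently large. Let $\nu$ be supported on $\mathcal F_K(\theta)$, and let $\alpha=c/K$.*

*(a) If $c<c_*(\theta)$, then for every $\delta>0$, w.h.p. $\mathcal N_\delta=1$.*

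*(b) If $c>c_*(\theta)$, there is $\delta_0>0$, independent of $N$, such that for every $\delta\in(0,\delta_0]$, w.h.p.*

$$
\big|N^{-1}\ln\mathcal N_\delta-\Sigma(\theta)\big|\le\varepsilon .
$$

*(c) For uniformly random values of the external variables, the computational core has $o(N)$ gates w.h.p.*

For example, at $\theta=1/2$ the limiting complexity jumps from zero to about $0.106$ at $\alpha K=2\ln2$. Since $c_*(\theta)\to1$ as $\theta\to1$, Theorems 2(a) and 3(b) imply Theorem 1.

### C. Properties of the wiring

Each gate has $K$ input *slots* and one output slot. For a set $T$ of gates, let $V(T)$ be the set of variables occupying its slots. Define its *load* and *excess* by

$$
\sigma(T)=K|T|/N,\qquad \operatorname{ex}(T)=(K+1)|T|-|V(T)|=\sum_{i\in V(T)}(d_i^T-1),
$$

where $d_i^T$ counts the slots of $T$ occupied by variable $i$. If $d_i^T\ge2$, each of these slots accounts for at least $1/2$ of the excess.

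An input slot of $a$ is a *$T$-leaf* if its variable occupies no other slot of $T\cup\{a\}$. Let $\ell_T(a)$ be the number of $T$-leaves of $a$.

**Lemma 1.** *Fix $c>0$. The following properties hold w.h.p. In (G2) and (G3), $\eta>0$ is fixed and $K$ is sufficiently large.*

- **(G0)** *No variable occupies more than $\ln N$ slots. There is a constant $C$ such that, for all $z$, any set of at most $zN$ variables occupies at most $C\sqrt z\,N$ slots.*
- **(G1)** *For each fixed $\gamma>0$ there is $\delta_1>0$ such that $\operatorname{ex}(T)<(1+\gamma)|T|$ whenever $0<|T|\le\delta_1N$. For $\gamma=1/4$ and large $K$ one may take $\delta_1=K^{-11}$.*
- **(G2)** *Every $T$ satisfies $\big||V(T)|-N(1-e^{-\sigma(T)})\big|\le\eta K|T|$.*
- **(G3)** *For every $T$, all but at most $\eta N/K$ gates $a$ satisfy $|\ell_T(a)/K-e^{-\sigma(T)}|\le\eta$.*

Write $a\to b$ if $x_a$ is an input of $b$. A set of gates is *sink-free* if each of its gates points to a gate of the set. Put

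$$
\varphi(\sigma)=\frac{\sigma}{1-e^{-\sigma}},\qquad \sigma_\theta=\ln(1/\theta).
$$

The function $\varphi$ increases from $1$ to $\infty$, and $c_*(\theta)=\varphi(\sigma_\theta)$.

**Lemma 2.** *Let $0<\sigma_1<\sigma_2$ and $\varphi(\sigma_1)<c'<\varphi(\sigma_2)$, with $c'\le c$. Let $\Gamma$ consist of the first $\lfloor c'N/K\rfloor$ gates, and let $\operatorname{Core}(X)$ be the largest sink-free subset of $\Gamma\setminus X$. There is $\zeta>0$, independent of $K$, such that w.h.p.*

$$
\sigma_1\le\sigma(\operatorname{Core}(X))\le\sigma_2\qquad\text{for all }X\subset\Gamma\text{ with }|X|\le\zeta N/K .
$$

Both lemmas are proved in Appendix A. We also use the standard local convergence of the wiring. At any fixed radius, the empirical distribution of neighbourhoods of gates converges in probability to that of a random tree. In this tree each variable is an input to a Poisson($c$) number of further gates, and a variable reached as an input is regulated with probability $\alpha$.

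## III. Leaf removal and the unclustered phase

This section proves Theorem 2. Let $m$ be such that no function of the ensemble is constant on a subcube of dimension at least $m$. In part (b) we take $m=\lceil\theta K\rceil$. In part (a) we take $m=K+1$, so that the condition is empty.

### A. Paths between fixed points

Start with the set $T_0$ of all gates. Obtain $T_{t+1}$ from $T_t$ by removing simultaneously every gate $a$ such that

- its output occupies no input slot of $T_t$, or
- $\ell_{T_t}(a)\ge m$.

In the first case $a$ *owns* its output. Otherwise it owns the variables of its $T_t$-leaves. Owned variables occur in no other gate of $T_t$, and they can always be set so as to satisfy $a$.

A configuration satisfying $T_t$ can therefore be *repaired* into a fixed point. For $t'=t-1,\dots,0$, reset the owned variables of each violated gate in $T_{t'}\setminus T_{t'+1}$. This leaves $V(T_t)$ unchanged. Call two variables adjacent if they occur in a common gate. If the configuration came from a fixed point by changing a set $D$ of variables, all repairs lie within distance $t$ of $D$.

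Fix a number $R$ of rounds and two fixed points $x,x'$. We build a path of fixed points from $x$ to $x'$. The *first step* gives all of $V(T_R)$ its values in $x'$ and repairs.

Suppose now that the current fixed point agrees with $x'$ on $V(T_{t+1})$. We proceed in two stages.

1. Take the variables of $V(T_t)\setminus V(T_{t+1})$ that are not owned by gates of $T_t\setminus T_{t+1}$. Give them their values in $x'$ one at a time, repairing after each change.
2. Take the gates of $T_t\setminus T_{t+1}$ one at a time. Give the variables owned by the gate their values in $x'$. All its variables now agree with $x'$, so $T_t$ is satisfied. Repair without changing $V(T_t)$.

The result agrees with $x'$ on $V(T_t)$. After $t=0$, change the isolated variables one at a time.

By (G0), every step except the first changes at most a fixed power of $\ln N$ variables. Only the first step needs further work. Again by (G0), one enlargement by adjacency takes a set of density at most $z$ to one of density at most $C_1\sqrt z$, where $C_1\ge1$ is independent of $N$. The number of variables within distance $r$ of $V(T_R)$ is therefore at most

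$$
C_1^2\big((K+1)|T_R|/N\big)^{2^{-r}}N . \tag{3}
$$

### B. The size of the remainder

We bound $|T_R|$ by a recursion on the limiting tree. Every gate is *$0$-alive* as seen from each of its slots. A slot of $a$ is *$t$-supported* if its variable lies in another gate that is $t$-alive as seen from this variable. Gate $a$ is *$(t+1)$-alive* as seen from slot $j$ if both of the following hold:

- fewer than $m$ of its input slots other than $j$ fail to be $t$-supported;
- its output slot is $t$-supported, or is $j$ itself.

By induction, a gate of $T_t$ with a sufficiently deep tree-like neighbourhood is $t$-alive from every slot.

Let $u_t$ and $u'_t$ be the probabilities of being $t$-alive from an input and from the output. An input slot is unsupported with probability $q_t=e^{-cu_t}(1-\alpha u'_t)$. Hence

$$
v_{t+1}:=\mathbb P\big(\mathrm{Bin}(K-1,q_t)<m\big),\qquad
u_{t+1}=(1-e^{-cu_t})\,v_{t+1},\qquad u'_{t+1}\le v_{t+1}. \tag{4}
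$$

For each fixed $R$, w.h.p. $|T_R|\le(u_R+o(1))M$.

*Proof of Theorem 2(b).* We have $cu_0\le c_0$ and $cu_{t+1}\le c_0(1-e^{-cu_t})$. The largest solution of $\sigma=c_0(1-e^{-\sigma})$ is smaller than $\sigma_\theta$. So there are $t_0$ and $\sigma<\sigma_\theta$, independent of $K$, with $cu_{t_0}\le\sigma$.

Then $q_{t_0}\ge e^{-\sigma}(1-c_0/K)$, which for large $K$ exceeds $\theta$ by a constant. By Hoeffding's inequality, $v_{t_0+1}$ is exponentially small in $K$.

For $t\ge1$ we have $1-q_t\le(c_0+1)v_t$. The event defining $v_{t+1}$ requires at least $K-m\ge3$ supported slots, so

$$
v_{t+1}\le\big(K(c_0+1)v_t\big)^3 .
$$

Thus $z_t=(K(c_0+1))^{3/2}v_t$ satisfies $z_{t+1}\le z_t^3$, and $z_{t_0+1}\le1/2$ for large $K$. It follows that $u_R\le2^{-3^{R-t_0-1}}$. Inserting this in (3) with $r=R$ shows that, for $R$ large enough, the first step changes at most $\delta N$ variables w.h.p. ∎

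*Proof of Theorem 2(a).* Now $c<1$, and (4) gives $u_R\le c^R$. Gates own only their outputs. Each variable repaired in the first step therefore ends a directed path of distinct gates, the first of which has an input in $V(T_R)$.

For any $r$, such a variable either lies within distance $r$ of $V(T_R)$ or ends a directed path of $r$ distinct gates. The expected number of these paths is at most $M^r(K/N)^{r-1}\le Mc^{r-1}$. Their number exceeds $\delta N/2$ with probability at most $2c^{r-1}/\delta$. For fixed $r$ and large $R$, the bound (3) is at most $\delta N/2$ w.h.p. Since $r$ is arbitrary, the claim follows. ∎

## IV. Strongly biased functions

Let $A=f^{-1}(1)$, and call gate $a$ *on* if $y_a(x)\in A_a=f_a^{-1}(1)$.

The construction rests on the following picture. If $A$ is a random set of density $2^{-\theta K}$, a gate that is on can stay on under changes of its other inputs only if it has about $\theta K$ leaves to adjust. In a set of load $\sigma$, a fraction $e^{-\sigma}$ of the inputs are leaves. The gates should therefore lock one another when $\sigma>\sigma_\theta$. Their outputs must be locked too, so the set should be sink-free. A sink-free set of such a load exists when $c>\varphi(\sigma_\theta)$. We now make this precise.

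### A. Isolated points and balanced weights

For a set $P$ of positions, call $y\in A$ *$P$-isolated* if every other point of $A$ differs from $y$ in at least three positions outside $P$.

Let $Q$ be a subcube of dimension $k$. For a set $U$ of its free positions and a function $w$ on $Q$, put

$$
\chi_U(y)=(-1)^{\sum_{j\in U}y_j},\qquad \hat w(U)=2^{-k}\sum_{y\in Q}w(y)\chi_U(y).
$$

A *balanced weight* is a function $w\ge0$ with $\hat w(\emptyset)=1$ and $\hat w(U)=0$ for $|U|=1,2$.

Set $\lambda=K^{2/3}$. The set $\mathcal F_K(\theta)$ consists of the functions with the following properties.

- **(F1)** $|A|\le2^{(1-\theta)K+1}$.
- **(F2)** Every subcube of dimension at least $\theta K+\lambda$ meets $A$. Every subcube of dimension at least $\lambda$ meets the complement of $A$.
- **(F3)** Let $Q$ have dimension $k\ge K-2\sqrt K$, and let $|P|\le\theta K-\lambda$. Then $Q$ carries a balanced weight $w^1$ supported on $P$-isolated points, and a balanced weight $w^0$ supported outside $A$, such that for all $U\ne\emptyset$

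$$
w^1\le2^{\theta K+\lambda},\quad \hat w^1(U)^2\le2^{\theta K+\lambda-k},\qquad
w^0\le4,\quad \hat w^0(U)^2\le2^{-\theta K+\lambda-k}. \tag{5}
$$

These functions depend on all $K$ inputs, since they have $\emptyset$-isolated points.

**Lemma 3.** *If the values of $f$ are independent and equal to one with probability $2^{-\theta K}$, then $f\in\mathcal F_K(\theta)$ with probability $1-o_K(1)$.*

The proof is in Appendix B. From now on all functions lie in $\mathcal F_K(\theta)$, and $K$ is large.

### B. Propagation of external regulation

Propagation of external regulation [1] removes a gate, and fixes its output, once its fixed inputs determine its value. The computational core is what remains when this procedure follows leaf removal.

*Proof of Theorem 3(c).* Call a gate *open* if its external inputs do not determine its value. With or without prior leaf removal, every surviving gate is open and has an input regulated by a surviving gate.

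Given the wiring, gates are open independently. By (F1), a gate with $j$ regulated inputs is open with probability at most $2^{j+1-\theta K}$. Since $j$ is $\mathrm{Bin}(K,M/N)$, the expected number of directed paths of $r$ distinct open gates is at most $M\beta^{r-1}$, where

$$
\beta=\mathbb E\big[j\,2^{j+1-\theta K}\big]\le4ce^c2^{-\theta K}<1 .
$$

Follow surviving inputs upstream. A surviving gate either ends such a path, or lies at most $r$ steps downstream of a directed cycle of length at most $r$. The expected number of gates of the second kind is bounded in $N$. Letting $r\to\infty$ proves the claim. ∎

## V. The clustered phase

### A. Pinning the exceptional gates

We will prescribe the values of all regulated variables and solve for the external ones. Gates with many regulated inputs need separate treatment.

Let $B_0$ be the set of gates with more than $\sqrt K$ regulated inputs. A gate lies in $B_0$ with probability smaller than any power of $1/K$, so w.h.p. $|B_0|\le NK^{-12}$. Starting from $B=B_0$, repeatedly add to $B$ a gate with at least three input slots occupied by $V(B)$.

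Each addition increases $\operatorname{ex}(B)$ by at least three. After $|B_0|$ additions we would have $\operatorname{ex}(B)\ge3|B|/2$, contradicting (G1). The process therefore stops with $|B|\le2NK^{-12}$.

Let $W$ consist of $V(B)$ and all regulated variables. We call these variables *pinned* and the others *free*. Then $|W|=o_K(1)N$, and each gate outside $B$ has at most $\sqrt K+2\le2\sqrt K$ pinned inputs.

The equations of $B$ can be satisfied. Indeed, by (G1), in every non-empty $T\subset B$ fewer than $5|T|/2$ slots are occupied by variables with $d_i^T\ge2$. Some $a\in T$ therefore has $\ell_T(a)\ge K-2$. By (F2), any solution of $T\setminus\{a\}$ extends to $a$, and induction applies.

### B. Fixed points with prescribed gates switched on

Let $S$ be a set of gates. For $a\in S$, let $P_a$ be the set of input positions that are $S$-leaves or carry regulated variables. Call $S$ *admissible* if no output of $S$ lies in $V(B)$ and $|P_a|\le\theta K-\lambda$ for all $a\in S$. A fixed point $x$ is *locked on $S$* if $y_a(x)$ is $P_a$-isolated for every $a\in S$.

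**Proposition 1.** *Fix $\sigma_2>0$ with $\theta\varphi(\sigma_2)<1$, and let $K$ be large. Let $S$ be determined by the wiring, and suppose that w.h.p. it is admissible with $\sigma(S)\le\sigma_2$. Then w.h.p. there is an assignment $\xi$ of $W$ such that a fraction at least*

$$
2^{-(\theta\sigma(S)+o_K(1))N}
$$

*of its extensions are fixed points locked on $S$.*

*Proof.* On $V(B)$, let $\xi$ be the lexicographically first solution of the equations of $B$. For the other regulated variables, put $\xi_a=s_a\oplus1$ if $a\in S$, and $\xi_a=s_a$ otherwise. Let $\Omega$ be the set of gates outside $B$ that $\xi$ requires to be on. Then $S\subset\Omega$ and $|\Omega\setminus S|\le|V(B)|$, so $\sigma(\Omega)=\sigma(S)+o_K(1)$.

Condition on everything except the signs $J_{a,j}$ of slots occupied by free variables. These signs remain independent and fair. For $a\notin B$, the pinned inputs confine $y_a$ to a subcube $Q_a$ of dimension $k_a\ge K-2\sqrt K$. Choose a weight $w_a$ on $Q_a$ from (F3):

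- for $a\in S$, take $w^1$ with $P=P_a$;
- for $a\in\Omega\setminus S$, take $w^1$ with $P=\emptyset$;
- for all other $a\notin B$, take $w^0$.

Define

$$
Z=2^{-(N-|W|)}\sum_{x\text{ extending }\xi}\ \prod_{a\notin B}w_a(y_a(x)).
$$

Every $x$ with a positive contribution is a fixed point locked on $S$. For fixed $x$, the $y_a(x)$ are independent and uniform on the $Q_a$, so $\mathbb EZ=1$.

Expand each $w_a$ in characters. The average over $x$ keeps exactly the *even* families $(U_a)$, in which each free variable occupies an even number of the selected slots. Distinct families give orthonormal characters of the signs. Therefore

$$
\operatorname{Var}Z=\sum_{\substack{(U_a)\text{ even}\\ \text{not all empty}}}\ \prod_a\hat w_a(U_a)^2 . \tag{6}
$$

Group the terms by $T=\{a:U_a\ne\emptyset\}$. Since the weights are balanced, a non-zero term has $|U_a|\ge3$ for all $a\in T$. Every selected slot has a variable with $d_i^T\ge2$. Hence $\operatorname{ex}(T)\ge3|T|/2$, and (G1) forces $|T|>NK^{-11}$.

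The free slots of $T$ have $2^{\sum_{a\in T}k_a-|V(T)\setminus W|}$ even subsets. By (5), the contribution of $T$ to (6) is at most

$$
2^{\lambda|T|+\theta K|T\cap\Omega|-\theta K|T\setminus\Omega|-|V(T)\setminus W|}. \tag{7}
$$

Choose $0<\kappa<\theta/2$ with $\theta+2\kappa<1/\varphi(\sigma_2)$. Apply (G2) to $T\cap\Omega$, and subtract at most $2\sqrt K+1$ pinned variables per gate. This gives

$$
|V(T)\setminus W|\ge\Big(\frac1{\varphi(\sigma_2)}-o_K(1)\Big)K|T\cap\Omega|\ge(\theta+2\kappa)K|T\cap\Omega| .
$$

Thus (7) is at most $2^{-\kappa K|T|}$, and

$$
\operatorname{Var}Z\le\sum_{t>NK^{-11}}\binom Mt2^{-\kappa Kt}\le\sum_{t>NK^{-11}}\big(eK^{11}2^{-\kappa K}\big)^t\longrightarrow0 .
$$

So w.h.p. $Z\ge1/2$. Each product of weights is at most $2^{(\theta K+\lambda)|\Omega|}4^M=2^{(\theta\sigma(S)+o_K(1))N}$, which gives the stated fraction. ∎

Taking $S=\emptyset$ and $\sigma_2$ small shows that, for every fixed $c$, there are w.h.p. at least

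$$
2^{(1-o_K(1))N} \tag{8}
$$

fixed points.

*Proof of Theorem 3(a).* Choose $\theta'\in(\theta,1)$ with $c<c_*(\theta')$. By (F2), Theorem 2(b) applies with $\theta'$, so there is at most one cluster. By (8), there is at least one. ∎

### C. A rigid sub-network

Assume now that $c>c_*(\theta)$. Since $\theta\varphi(\sigma_\theta)<1$, we can choose

$$
\sigma_\theta<\sigma_1<\sigma_2,\qquad \varphi(\sigma_2)<\min(c,1/\theta),
$$

with $\sigma_2$ arbitrarily close to $\sigma_\theta$. The *out-degree* of $a$ in $S$ is the number of input slots of $S$ occupied by $x_a$.

**Lemma 4.** *There is a constant $L$ such that, for large $K$, the wiring w.h.p. determines an admissible sink-free set $S$ with $\sigma_1\le\sigma(S)\le\sigma_2$, containing no directed walk of $L$ gates that all have out-degree one in $S$.*

*Proof.* Choose $c'$ between $\varphi(\sigma_1)$ and $\varphi(\sigma_2)$, and take $\Gamma$ and $\zeta$ from Lemma 2. Put $L=\lceil4c/\zeta\rceil$, and choose $0<\eta\le\zeta/4$ with $e^{-\sigma_1}+\eta<\theta$.

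Initially let $X$ contain the gates of $\Gamma$ whose outputs lie in $V(B)$, and those on directed cycles of length at most $L$. W.h.p. $|X|\le\zeta N/(4K)$. Always keeping $S=\operatorname{Core}(X)$, apply the following rules, in a fixed order, until neither applies.

1. If $a\in S$ has $\ell_S(a)>(e^{-\sigma_1}+\eta)K$, add $a$ to $X$.
2. If $a_1\to\dots\to a_L$ all have out-degree one in $S$, add $a_L$ to $X$.

In rule 2 the gates are distinct, because short cycles were excluded, and all of them leave $S$. This rule is therefore used at most $M/L\le\zeta N/(4K)$ times.

As long as $|X|\le\zeta N/K$, Lemma 2 gives $\sigma(S)\ge\sigma_1$. The number $\ell_S(a)$ can only increase when $S$ shrinks. So every gate added by rule 1 still has $\ell_S(a)>(e^{-\sigma(S)}+\eta)K$, and by (G3) there are at most $\eta N/K$ such gates.

Thus $|X|\le\zeta N/K$ implies $|X|\le3\zeta N/(4K)$. Since $X$ grows one gate at a time, it never exceeds this bound. The final set $S$ has the required load and no forbidden walk. It is admissible because $|P_a|\le(e^{-\sigma_1}+\eta)K+\sqrt K\le\theta K-\lambda$. ∎

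**Proposition 2.** *There is $\delta_0>0$ such that w.h.p. the following holds for the set $S$ of Lemma 4. If $x$ is locked on $S$, every fixed point in its $\delta_0$-cluster agrees with $x$ on $V(S)$.*

*Proof.* Let $x'$ be a fixed point, let $D$ be the set of variables on which it differs from $x$, and suppose that $D$ meets $V(S)$. Let $T$ be the set of gates of $S$ with an input in $D$. An output can change only if an input changes. So $T$ is non-empty and contains every gate of $S$ in which a variable of $D$ occurs.

We attribute part of $\operatorname{ex}(T)$ to each $a\in T$.

- If $x'_a\ne x_a$, this regulated variable contributes the out-degree of $a$ in $S$, which is at least one.
- If $x'_a=x_a$, then $y_a(x')$ is another point of $A_a$. It differs from $y_a(x)$ in at least three positions outside $P_a$. These slots carry external variables with $d_i^T\ge2$, so they contribute at least $3/2$.

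The two cases use disjoint sets of variables. Call $a$ *light* if its output changes and its out-degree is one, and *heavy* otherwise. Light gates contribute $1$, and heavy gates at least $3/2$.

The successor in $S$ of a light gate belongs to $T$. By Lemma 4, following successors from any gate of $T$ leads to a heavy gate in at most $L-1$ steps. Each heavy gate is reached from at most $1+K+\dots+K^{L-1}\le K^L$ gates. Therefore

$$
\operatorname{ex}(T)\ge\big(1+\tfrac12K^{-L}\big)|T| .
$$

By (G1) with $\gamma=K^{-L}/2$, we have $|T|>\delta_1N$. By (G0), it follows that $|D|>\delta_0N$ with $\delta_0=(\delta_1/C)^2$.

A fixed point within distance $\delta_0N$ of $x$ therefore agrees with $x$ on $V(S)$, and is itself locked on $S$. Induction along a path completes the proof. ∎

### D. The complexity

*Proof of Theorem 3(b), lower bound.* Apply Proposition 1 to the set $S$ of Lemma 4, and let $\delta\le\delta_0$. By Proposition 2, a $\delta$-cluster containing a locked fixed point contains at most a fraction $2^{-|V(S)\setminus W|}$ of the extensions of $\xi$. Together with (G2), this gives

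$$
\frac1N\log_2\mathcal N_\delta\ \ge\ \frac{|V(S)\setminus W|}N-\theta\sigma(S)-o_K(1)\ \ge\ 1-e^{-\sigma_1}-\theta\sigma_2-o_K(1).
$$

Choose $\sigma_2$ close to $\sigma_\theta$ and then $K$ large. The right-hand side is then at least $(\Sigma(\theta)-\varepsilon)/\ln2$.

*Upper bound.* In this part, leaves are taken with respect to the whole network. Let $E$ be the set of gates with fewer than $\lambda$ leaves. By (G3), $\sigma(E)=o_K(1)$. Give each fixed point a *label*, consisting of its set $\Omega$ of gates that are on and its restriction to $V(\Omega\cup E)$.

Two fixed points with the same label lie in the same cluster. They agree on all regulated variables, and any variable on which they differ occurs only in gates that are off and have at least $\lambda$ leaves. Change the differing non-leaf variables one at a time. With each change, use (F2) to reset the leaves of the affected gates so that they stay off. Then give the leaves their target values, one gate at a time. By (G0), each step changes at most $1+K\ln N$ variables.

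It remains to count labels. Condition on the wiring and fix $\Omega$. By (F1), a given assignment of $V(\Omega\cup E)$ switches on all of $\Omega$ with probability at most $2^{(1-\theta K)|\Omega|}$. By (G2), the expected number of labels with this $\Omega$ is at most

$$
2^{N(1-e^{-\sigma(\Omega)}-\theta\sigma(\Omega)+o_K(1))}.
$$

The function $1-e^{-\sigma}-\theta\sigma$ has its maximum $\Sigma(\theta)/\ln2$ at $\sigma=\sigma_\theta$. There are $2^M=2^{o_K(1)N}$ choices of $\Omega$. Markov's inequality gives $N^{-1}\ln\mathcal N_\delta\le\Sigma(\theta)+\varepsilon$ w.h.p. ∎

The clusters constructed above are atypical. In all their fixed points, the gates that are on have load at least $\sigma_\theta$. By (F1) and a union bound over sets of gates, the expected number of configurations with this property is at most $2^{(1-\theta\sigma_\theta+o_K(1))N}$. By (8), w.h.p. they form an exponentially small fraction of all fixed points.

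## VI. Conclusion and outlook

For the random networks of [1], with all fixed points taken into account, we have obtained the following picture at large $K$.

- The earliest possible clustering density is $(1+o(1))/K$. The XOR class is not extremal, since Theorem 2(b) shows that its threshold multiplied by $K$ diverges.
- Early clustering requires joint canalisation. If the constant subcubes have dimension at most $\theta K$, the earliest onset is $(c_*(\theta)+o(1))/K$, and almost all functions of bias $2^{-\theta K}$ attain it.
- A subextensive computational core for typical external inputs does not exclude exponentially many separated clusters.

These results concern the geometry of the full set of fixed points. We have not analysed the survey propagation equations, or the clustering of a uniformly chosen fixed point. The construction needs $K$ large, so it does not contradict the numerical findings of [1] for $K\le4$. The separation $\delta_0$ that we prove depends on $K$ and is very small.

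It would be interesting to find the smallest $K$ at which some class clusters before XOR, and the rate of convergence in Theorem 1. The earliest onset among unbiased functions, and among the threshold functions used in models of gene regulation, also remains to be determined.

## Appendix A: The random wiring

### 1. Proof of Lemma 1

*(G0).* The number $d_i$ of slots occupied by variable $i$ is at most one plus a $\mathrm{Bin}(KM,1/N)$ variable. A union bound gives $\max_id_i\le\ln N$ w.h.p. The sum $\sum_id_i^2$ has mean and variance $O(N)$, so it is $O(N)$ w.h.p. The Cauchy–Schwarz inequality gives the second claim.

*(G1).* Let $|T|=t$, and reveal its $Kt$ inputs one at a time. The excess counts the inputs that hit an output of $T$ or an earlier input. Each does so with conditional probability at most $2Kt/N$. For $j\ge t$,

$$
\mathbb P(\operatorname{ex}(T)\ge j)\le\binom{Kt}j\Big(\frac{2Kt}N\Big)^j\le\Big(\frac{2eK^2t}N\Big)^j .
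$$

When $2eK^2t\le N$, the expected number of violating sets of size $t$ is therefore at most

$$
\big[e(2eK^2)^{1+\gamma}(t/N)^\gamma\big]^t .
$$

Choose $\delta_1$ so that the bracket is at most $1/2$ for $t\le\delta_1N$. The sum over $t$ then tends to zero by dominated convergence. For $\gamma=1/4$ and $t\le NK^{-11}$, the bracket is $O(K^{-1/4})$.

*(G2).* For $t=|T|\le NK^{-11}$, the claim follows from (G1), since $|V(T)|$ and $N(1-e^{-\sigma(T)})$ are both $(1+o_K(1))Kt$. For larger $t$,

$$
\mathbb E|V(T)|=N-(N-t)(1-1/N)^{Kt},
$$

which is within $t+O(1)$ of $N(1-e^{-\sigma(T)})$. Changing one input changes $|V(T)|$ by at most one. By the bounded-differences inequality, a deviation of $\eta Kt/2$ has probability at most $2e^{-\eta^2Kt/2}$. There are at most $(eK^{11})^t$ sets of size $t$, so a union bound applies for large $K$.

*(G3).* We deduce this from (G2) with precision $\eta_1=\eta^2/(24c)$. Let $U$ be any set of $\lfloor\eta N/(2K)\rfloor$ gates, and put

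$$
u=\sigma(U),\qquad Y=\sum_{a\in U}\ell_T(a),\qquad n=|V(T\cup U)|-|V(T\setminus U)| .
$$

Thus $n$ counts the variables of $V(U)\setminus V(T\setminus U)$. Every slot counted by $Y$ carries one of them, so $Y\le n+\operatorname{ex}(U)$. Among these variables, at most $\operatorname{ex}(U)$ occupy several slots of $U$, and at most $|U|$ occupy an output slot of $U$. Each of the others gives a $T$-leaf. Hence $|Y-n|\le\operatorname{ex}(U)+|U|$.

The value $\sigma(T)$ lies between $\sigma(T\setminus U)$ and $\sigma(T\cup U)=\sigma(T\setminus U)+u$. So (G2) gives

$$
\big|n/N-ue^{-\sigma(T)}\big|\le u^2/2+2\eta_1c,\qquad \operatorname{ex}(U)/N\le u^2/2+u/K+\eta_1c .
$$

Consequently, for large $K$ and $N$,

$$
\Big|\frac Y{K|U|}-e^{-\sigma(T)}\Big|\le u+\frac{3\eta_1c}u+\frac2K<\eta .
$$

Since $U$ was arbitrary, fewer than $|U|$ gates deviate by more than $\eta$ in each direction. ∎

### 2. Proof of Lemma 2

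*Upper bound.* Every gate of $\operatorname{Core}(\emptyset)$ starts a directed walk of any length $R$ in $\Gamma$. By local convergence, the fraction of gates of $\Gamma$ that start such a walk tends to $\rho_R$, where $\rho_0=1$ and $\rho_{R+1}=1-e^{-c'\rho_R}$. The sequence $c'\rho_R$ decreases to $\varphi^{-1}(c')<\sigma_2$. Finally, $\operatorname{Core}(X)\subset\operatorname{Core}(\emptyset)$.

*Lower bound.* Fix $X$, and put $H=\Gamma\setminus X$, $h=|H|$ and $n=\lceil\sigma_1N/K\rceil$. Generate the inputs of $H$ by drawing $h$ independent lists of $K$ variables and assigning them to the gates by a uniform bijection. Reveal the lists, but not the bijection.

Remove the gates one at a time, revealing and discarding the list of each. Choose a gate whose output occurs in no remaining list if there is one, and any remaining gate otherwise. This choice uses only revealed information, so the discarded list is uniform among those remaining. The last $n$ lists therefore consist of $Kn$ independent uniform variables.

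If $|\operatorname{Core}(X)|<n$, each of the first $h-n$ steps removes a gate whose output occurs in no remaining list. The last $n$ lists then contain at most $n$ distinct outputs of $H$.

The number of distinct outputs of $H$ in these lists has mean

$$
\mu\ge h(1-e^{-\sigma_1})\ge(c'-\zeta)(1-e^{-\sigma_1})N/K-1 .
$$

Occupancy indicators are negatively associated, so their sum falls to $\mu-t$ or below with probability at most $e^{-t^2/(2\mu)}$ [14]. Since $c'(1-e^{-\sigma_1})>\sigma_1$, we obtain

$$
\mathbb P(|\operatorname{Core}(X)|<n)\le e^{-bN/K},
$$

where $b>0$ is independent of $K$ and of all sufficiently small $\zeta$. There are at most $\exp[\zeta\ln(ec'/\zeta)N/K]$ choices of $X$. For small $\zeta$, a union bound finishes the proof. ∎

## Appendix B: Random truth tables

We prove Lemma 3. Write $p=2^{-\theta K}$.

Property (F1) follows from Chebyshev's inequality. There are $3^K$ subcubes. One of dimension at least $\theta K+\lambda$ misses $A$ with probability at most $\exp(-2^\lambda)$. One of dimension at least $\lambda$ lies inside $A$ with probability at most $p^{2^\lambda}$. This gives (F2).

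For (F3), we first find weights with small Fourier coefficients, and then balance them exactly.

*Small coefficients.* Fix $Q$ and $P$, and put $\mu=p2^k$, which is exponentially large in $K$. Let $g$ be the indicator of the $P$-isolated points. Isolation of $y$ excludes at most $K^22^{|P|}$ other points from $A$. Hence $\mathbb Eg(y)=p'$ is independent of $y$, and $p/2\le p'\le p$.

Divide the cube into *blocks* according to the coordinates outside $P$, and measure distances between blocks in those coordinates. For a set $U$ of free positions of $Q$ and a block $b$, put

$$
G_b=\sum_{y\in Q\cap b}g(y)\chi_U(y).
$$

A block contains at most one isolated point, so $|G_b|\le1$ and $\sum_b\mathbb EG_b^2\le\mu$. The variable $G_b$ depends only on the values of $f$ in blocks within distance two of $b$.

Colour the blocks greedily with at most $K^4$ colours, so that blocks of equal colour are at distance at least five. Within one colour the $G_b$ are independent. By Bernstein's inequality, their sum deviates from its mean by more than $K\sqrt\mu$ with probability at most $2e^{-K^2/4}$. The same bound applies to $\sum_{y\in Q}f(y)\chi_U(y)$, whose terms are independent.

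There are at most $12^K$ triples $(Q,P,U)$. With probability $1-o_K(1)$, all of them satisfy

$$
\Big|\sum_Q(g-p')\chi_U\Big|\le K^5\sqrt\mu,\qquad \Big|\sum_Q(f-p)\chi_U\Big|\le K\sqrt\mu .
$$

In particular, $\sum_Qg\ge\mu/4$ and $\sum_Q(1-f)\ge2^{k-1}$. Normalise $g$ and $1-f$ to have mean one on $Q$, and call the results $v^1$ and $v^0$. For $U\ne\emptyset$,

$$
v^1\le4/p,\quad|\hat v^1(U)|\le\beta_1:=4K^5/\sqrt\mu,\qquad
v^0\le2,\quad|\hat v^0(U)|\le\beta_0:=2K\sqrt\mu\,2^{-k}.
$$

*Exact balance.* Let $(v,\beta)$ be either pair. We look for $w=vh$ with $h=\sum_{|U'|\le2}h_{U'}\chi_{U'}$. The balance conditions read

$$
\sum_{|U'|\le2}\hat v(U\triangle U')\,h_{U'}=\mathbf 1_{\{U=\emptyset\}},\qquad|U|\le2 .
$$

The matrix of this system differs from the identity by a matrix whose absolute column sums are at most $K^2\beta\le1/2$. The Neumann series gives a solution with

$$
|h_\emptyset-1|+\sum_{U'\ne\emptyset}|h_{U'}|\le1 .
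$$

Thus $0\le h\le2$, and $w$ is a balanced weight with $w\le2v$. For $|U|\ge3$, none of the sets $U\triangle U'$ is empty, so $|\hat w(U)|\le2\beta$. Finally,

$$
(2\beta_1)^2=64K^{10}\,2^{\theta K-k},\qquad(2\beta_0)^2=16K^2\,2^{-\theta K-k}.
$$

Since $2^\lambda$ grows faster than any power of $K$, these bounds give (5). ∎
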